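# Multi-Reward Reinforcement Learning in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $M$ known rewards when the environment belongs to an arbitrary known class. Nothing is assumed about the size or structure of the class, and the dynamics need not be Markov. Suppose that each single reward on trajectories can be learned to accuracy $\epsilon$ from $\mathrm{poly}(D/\epsilon)$ episodes. We prove that any $M$ rewards can then be learned together, with probability $1-\delta$, from

$$\mathrm{poly}\big(D,\ H,\ \log(SA),\ 1/\epsilon\big)\cdot\log(M/\delta)$$

episodes, where $S$ and $A$ count states and actions and $H$ is the horizon. The $\log M$ price that Chen and Zhang found for tabular MDPs therefore holds in every learnable class, even with exponentially many states and actions. Knowing the rewards is essential: in one class satisfying the hypothesis, a single *hidden* reward costs exponentially more. For restricted reward families, such as Markov rewards, we prove a dichotomy: once the cost falls below a linear function of $M$, it grows only logarithmically.

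The proof has three ingredients. A reduction from set disjointness bounds the entropy of optimal values. A replay argument reuses a transcript for tasks that the learner was never given. Multiplicative weights then extends this coverage to every task.

## 1 Introduction

Sample-complexity theory for reinforcement learning (RL) is organized around the structure of the environment. Sharp rates are known for tabular Markov decision processes (MDPs) [2, 24], and general model classes are treated through complexity measures such as the decision-estimation coefficient [9]. Most of this theory concerns one reward.

One environment often has to serve many objectives, and learning them separately multiplies the cost by their number $M$. The usual remedy is to ignore the rewards during exploration and to gather enough data for whichever reward arrives later [10, 15, 20, 23].

Chen and Zhang [8] isolated the intermediate problem in which the $M$ rewards are announced before exploration. For tabular MDPs they showed that it costs only a factor $\log M$ more than one reward, up to further logarithms. Their proof depends on visit counts and optimistic bonuses, and their bound is linear in $SA$. It leaves open whether the logarithm comes from tabular structure or from the problem itself:

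> *If each reward can be learned efficiently in a class of environments, can any $M$ known rewards be learned at a cost logarithmic in $M$, whatever the class?*

### 1.1 Our Contribution

The answer is yes, up to polynomial factors that do not depend on $M$ (Theorem 1). The only hypothesis is that each reward on trajectories has its own learner with polynomial sample complexity. The bound involves no cardinality, covering number or coverage parameter of the class. It depends on states and actions only through the number of bits needed to write a trajectory.

No method based on model estimation, reward-free exploration or reward-agnostic exploration can give this bound. Proposition 1 exhibits a class in which polynomially many known rewards cost $\mathrm{polylog}(SA)$ episodes, while one hidden reward costs $(SA)^{\Omega(1)}$. The setting of [8] is thus polynomially equivalent to single-reward learning and exponentially separated from reward-agnostic learning.

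Proposition 1 also shows that the dependence on $\log M$ and on $\log A$ is needed, and that learnability of Markov rewards alone is not enough. For any restricted family of rewards we instead prove a dichotomy (Theorem 2). If, for a single value of $k$, any $k$ rewards can be learned from $k/(70H\log A)$ episodes, then the cost of $M$ rewards is logarithmic in $M$ for all $M$.

### 1.2 Related Works

**Many rewards in structured environments.** Logarithmic dependence on $M$ is known for tabular MDPs with hidden rewards [15, 20, 23] and with known rewards [8]. With a simulator, it is known for the convex hull of known rewards [22]. In linear MDPs, reward-free and single-reward learning have the same dependence on the dimension [21].

**General model classes.** Chen, Mei and Bai [6] bound the cost of reward-free learning by a reward-free decision-estimation coefficient and the log-cardinality or metric entropy of the class. Under our hypothesis that entropy can be exponentially large. Table 1 compares the guarantees.

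**Table 1.** Episodes needed for $M$ rewards, with returns normalized to $[0,1]$.

| Reference | Environments | Sample complexity |
|---|---|---|
| Separate learners | any learnable class | $\widetilde O(M)\cdot\mathrm{poly}(D/\epsilon)$ |
| [8] | tabular MDPs, Markov rewards | $\widetilde O(SAH\log M/\epsilon^2)$ |
| [6] | bounded reward-free coefficient | scales with the entropy of the class |
| **This work** | any learnable class | $\mathrm{poly}(D,H,\log(SA),1/\epsilon)\log M$ |
| **This work**, one hidden reward | a class with $D=O(\log(SA))$ | at least $(SA)^{\Omega(1)}$ |

**Techniques.** Several ideas in the proof come from earlier work.

- Reweighting tasks in phases follows [8] and collaborative PAC learning [3, 7].
- Reusing trajectories for many policies goes back to [14].
- Our replay lemma is related to Occam's razor [4] and to round elimination [16].
- Set disjointness is used to bound a VC dimension in [13].
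- We use the minimax-and-sampling argument of [17], and random perturbations in the manner of [11, 18].

## 2 Preliminaries

**Episodic environments.** The state and action sets have finite sizes $S,A\ge2$. A *trajectory* is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. A prefix ending in a state is a *history*, and a prefix ending in an action is a *row*. An environment $P$ specifies the law of $s_1$ and, at each row, the law of the next state. States are simply what the agent observes, so MDPs and partially observable MDPs are special cases.

Policies may depend on the whole history. Every randomized policy is a mixture of deterministic ones. For a prefix $x$, let $P(x)$ be the product of the state probabilities along $x$. For deterministic $\pi$, write $x\sim\pi$ if all actions in $x$ agree with $\pi$. Then $\pi$ reaches $x$ with probability
$$d^\pi(x)=P(x)\mathbf 1\{x\sim\pi\}.$$
We write $P^\pi$ for the law of the trajectory.

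**Rewards and values.** A *reward* is a function $r$ from trajectories to $[0,1]$. It is *Markov* if $r(\tau)=\frac1H\sum_h r_h(s_h,a_h)$ with $r_h\in[0,1]$. Let $V_r^\pi$ be its expectation under $P^\pi$, and let $V^*_r=\max_\pi V^\pi_r$. The values $V_r^\pi(x)$ and $V_r^*(x)$ are defined in the same way for an episode continued from the prefix $x$. Dependence on $P$ is suppressed.

**The learning problem.** The learner knows a class $\mathcal P$ containing $P$, and rewards $r^1,\dots,r^M$. After interacting with $P$, it must return an $\epsilon$-optimal policy for each reward.

For $D,q\ge1$, call $\mathcal P$ **$(D,q)$-learnable** if the following holds. For each reward $r$ and each $\alpha\in(0,1)$, some algorithm uses at most $(D/\alpha)^q$ episodes and, under every $P\in\mathcal P$, returns an $\alpha$-optimal policy with probability at least $2/3$. The algorithms for different rewards may be unrelated. The condition holds, for example, whenever all trajectory laws can be estimated in total variation at polynomial cost.

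**Notations.** Let $b=(H+1)\lceil\log_2S\rceil+H\lceil\log_2A\rceil$. There are at most $2^b$ trajectories and at most $2^b$ rows. The symbol $\mathrm{poly}$ denotes a polynomial that depends only on $q$.

A *payoff* is a function from trajectories to $[-1,2]$. After rescaling, the learnability hypothesis applies to payoffs. An *antichain* is a set of prefixes none of which extends another. Logarithms are natural unless a base is shown.

## 3 Algorithm

Algorithm 1 first converts optimization into evaluation. By Lemma 1 below, each reward $r^m$ has a list $\Pi(r^m,\epsilon/3)$ of deterministic policies that contains an $\epsilon/3$-optimal policy for every $P\in\mathcal P$. A *task* is a reward together with a policy on its list. Enumerate the tasks as $(\pi_j,r_j)$ for $j\in[J]$. It suffices to estimate every $v_j=V^{\pi_j}_{r_j}$ to within $\epsilon/3$.

**Row regression.** A *regression problem* $(Z,\sigma,r)$ consists of an antichain $Z$ of rows, a deterministic policy $\sigma$ and a reward $r$. Its target is $g(z)=V_r^\sigma(z)$ for $z\in Z$. Errors are measured by
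$$\|u\|_P=\max_\pi\sum_{z\in Z}d^\pi(z)\,|u(z)|.$$
Lemma 4 provides a procedure `Row-Regression` that returns $c:Z\to[0,1]$ with $\mathbb E\|g-c\|_P\le\gamma$. It uses the same number $n$ of episodes for every regression problem.

**Group learning.** For a distribution $p$ on tasks, let $\mu(x)=p\{j:x\sim\pi_j\}$. Let $Z_p$ be the antichain of rows at which $\mu$ first falls below $\gamma/k$.

Given a group $G\in[J]^k$, a row $z\in Z_p$ is *private to position $i$* if $i$ is the only position with $z\sim\pi_{G_i}$. The private rows define one regression problem: below a row private to $i$, take $\sigma=\pi_{G_i}$ and $r=r_{G_i}$. The *group learner* runs `Row-Regression` on this problem. It extends the result by zero to $Z_p$ and returns it as the answer for every position.

**Replay.** A *transcript* $T$ is a sequence of $n$ trajectories. Let $w_G(T)$ be the probability that the group learner, on input $G$, chooses the actions of $T$ when shown the states of $T$. We compare two ways of drawing $G$.

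- In the *ordinary run*, $G\sim p^k$. Put $\bar w(T)=\mathbb E\,w_G(T)$.
- In the *planted run for $j$*, a uniformly random position holds $j$, and the others are drawn independently from $p$. Put $w_j(T)=\mathbb E\,w_G(T)$. The answer of this run is the answer at the planted position.

Say that $T$ **covers** $j$ if $w_j(T)\ge\bar w(T)/2$. Only the ordinary run is executed. For each covered task $j$, we draw a *replayed answer* from the conditional law of the planted run's answer given the transcript $T$. Neither this law nor the weights depend on $P$, so replay uses no episodes.

**Importance-weighted evaluation.** An *exit* of task $j$ is a history $x\sim\pi_j$ with $\mu(x)\ge\gamma/k$ such that either $x$ is a full trajectory or $(x,\pi_j(x))\in Z_p$. Given a replayed answer $c_j$, set $u_j(x)=r_j(x)$ in the first case and $u_j(x)=c_j(x,\pi_j(x))$ in the second. Define
$$X_j(\tau)=\sum_{\text{exits }x\text{ of }j}\mathbf 1\{x\text{ is a prefix of }\tau\}\,\frac{u_j(x)}{\mu(x)}.\tag{1}$$

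**Algorithm 1** `Multi-Reward-Reduction`

1. Set $\gamma=\epsilon/750$, and let $n$ be the budget of `Row-Regression` at accuracy $\gamma$. Set $k=\lceil70nH\log A\rceil$ and $L=\lceil7\log(2J/\delta)\rceil$. Let $p_1$ be uniform on $[J]$.
2. For each phase $\ell=1,\dots,L$:
   - Execute the ordinary run with $p=p_\ell$. Let $U_\ell$ be the set of tasks that its transcript does not cover.
   - Collect $\lceil k/\gamma^3\rceil$ fresh episodes, each following $\pi_j$ for an independent $j\sim p_\ell$.
   - For each $j\notin U_\ell$, draw a replayed answer. Let $\hat v_{\ell,j}$ be the average of (1) over the fresh episodes.
   - Update $p_{\ell+1}(j)\propto p_\ell(j)\,2^{\mathbf 1\{j\in U_\ell\}}$.
3. Let $\hat v_j$ be a median of the estimates made for task $j$, or $0$ if there are none. For each reward, return the listed policy with the largest $\hat v_j$.

## 4 Sample Complexity Analysis

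**Theorem 1 (From one reward to $M$ rewards).** *For each $q$ there is a constant $C$ with the following property. Let $\mathcal P$ be $(D,q)$-learnable, let $M\ge2$, and let $\epsilon,\delta\in(0,1)$. For any rewards $r^1,\dots,r^M$ and any $P\in\mathcal P$, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy for every reward. It uses at most*
$$\left(\frac{DH\log(SA)}{\epsilon}\right)^{C}\log\frac M\delta$$
*episodes.*

**Corollary 1.** *With a larger $C$, the same bound suffices to obtain $\epsilon$-optimal policies simultaneously for all convex combinations of $r^1,\dots,r^M$.*

The next theorem does not assume learnability of all rewards. Fix any class $\mathcal P$ and any family $\mathcal R$ of rewards. Let $N_M(\epsilon)$ be the least number of episodes with which, for any $r^1,\dots,r^M\in\mathcal R$, some algorithm achieves
$$\mathbb E\max_m\big(V^*_{r^m}-V^{\hat\pi^m}_{r^m}\big)\le\epsilon\qquad\text{for every }P\in\mathcal P.$$

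**Theorem 2 (Linear or logarithmic growth).** *Let $\epsilon\in(0,1)$. If $N_k(\epsilon)\le k/(70H\log A)$ for some $k$, then for every $M$,*
$$N_M(9\epsilon)\le N_k(\epsilon)\left\lceil\frac4\epsilon\log\frac{2M}\epsilon\right\rceil.$$

**High-level idea.** Two obstacles stand between the hypothesis and Theorem 1.

The first is that the model cannot be learned in general, so we must identify a part of it that can. We show that one number per row can always be learned, in the worst-policy norm $\|\cdot\|_P$.

The second is that $M$ rewards ask for many numbers per row, and there are no confidence intervals to say which rewards are already served. Rows shared by many tasks are handled by importance weighting. On the remaining rows, $k$ random tasks rarely collide, so one regression serves the whole group. Its cost $n$ does not depend on $k$, and we may take $k$ much larger than $nH\log A$. The learner's actions then carry too little information to single out the group. Its transcript must therefore serve most other tasks too, and the likelihood ratio $w_j/\bar w$ identifies which ones.

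### 4.1 From Single-Reward Learning to Row Regression

The four lemmas in this subsection assume that $\mathcal P$ is $(D,q)$-learnable. All accuracies lie in $(0,1)$. The proofs are in Appendix C.

**Lemma 1 (Short lists).** *For each payoff $f$ and accuracy $\alpha$, there is a set $\Pi(f,\alpha)$ of deterministic policies, of log-size $\mathrm{poly}(Db/\alpha)$, that contains an $\alpha$-optimal policy for every $P\in\mathcal P$.*

**Lemma 2 (Entropy of optimal values).** *For any $K\ge2$ payoffs $f_1,\dots,f_K$, the set $\{(V^*_{f_i})_{i\in[K]}:P\in\mathcal P\}$ has a sup-norm $\gamma$-cover of log-size $\mathrm{poly}(Db/\gamma)\log^4K$.*

Two arguments combine in Lemma 2. If many likely prefixes had freely varying values, a learner would solve set disjointness with too little communication. At unlikely prefixes, one reward can pose many questions in parallel, and a short transcript must answer most of them.

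**Lemma 3 (Covering the target).** *For each regression problem, there is a set $\mathcal C$ of functions $Z\to[0,1]$, of log-size $\mathrm{poly}(Db/\gamma)$, such that every $P\in\mathcal P$ has some $c\in\mathcal C$ with $\|g-c\|_P\le\gamma$.*

**Lemma 4 (Row regression).** *For each regression problem, some algorithm uses $\mathrm{poly}(Db/\gamma)$ episodes and returns $c:Z\to[0,1]$ with $\mathbb E\|g-c\|_P\le\gamma$ under every $P\in\mathcal P$.*

### 4.2 Replay and Multiplicative Weights Update

Lemmas 5 and 6 hold for any group learner, meaning any randomized algorithm that takes $k$ tasks, plays $n$ episodes and returns $k$ answers. It may depend on $p$. The proofs for this subsection are in Appendix B.

**Lemma 5 (Replay).** *Let $U$ be the set of tasks not covered by the ordinary run. Then*
$$\mathbb E\,p(U)\le\frac{7nH\log A}k.$$
*Moreover, for every task $j$ and every nonnegative loss, which may depend on $P$,*
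$$\mathbb E\big[\mathbf 1\{j\notin U\}\,\mathrm{loss}(\text{replayed answer})\big]\le2\,\mathbb E\big[\mathrm{loss}(\text{answer of the planted run})\big].$$

**Lemma 6 (Coverage).** *Suppose $k\ge70nH\log A$ and $L\ge4\log(2J/\delta)$. Under the update in Algorithm 1, with probability at least $1-\delta/2$, every task is covered in more than $L/2$ phases.*

**Lemma 7 (Accuracy in one phase).** *In Algorithm 1, conditionally on the earlier phases,*
$$\mathbb E\big[\mathbf 1\{j\notin U_\ell\}\,|\hat v_{\ell,j}-v_j|\big]\le5\gamma\qquad\text{for every task }j.$$

### 4.3 Necessity of the Assumptions

**Proposition 1.** *For infinitely many $d$, each of the following classes exists. The lower bounds hold at accuracy $0.05$ and success probability $2/3$.*

**(a) Hidden rewards.** *An $(O(\log d),3)$-learnable class with $H=1$ and $SA=d^{O(1)}$, in which one fixed reward needs $\Omega(d)$ episodes if it is revealed only after exploration. In the same class, some $M=2^d-1$ known rewards need $\Omega(\log M)$ episodes.*

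**(b) Markov rewards.** *A class of MDPs with $H=2$ and $S=A=d+1$, in which each Markov reward can be learned to accuracy $\alpha$ from $O(\alpha^{-2}\log(2/\alpha))$ episodes, but some $d$ known Markov rewards need $\Omega(d)$.*

**(c) Many actions.** *An $(O(\log d),2)$-learnable class with $H=1$, $S=2$ and $A=2^d$, in which some $d$ known rewards need $\Omega(d)$ episodes.*

The constructions are in Appendix D.

## 5 Discussion

Single-reward learnability implies multi-reward learnability at a $\log M$ price in every class of environments, although it does not imply reward-agnostic learnability. The results are statistical, and we make no claim about running time. The exponent $C$ is large, so Theorem 1 does not recover the sharp tabular rate of [8].

Two questions remain: (i) what the best exponent $C$ is; and (ii) whether the dependence on $\log S$, which is absent from Theorem 2, can be removed from Theorem 1.

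# Appendices

## A Technical Lemmas

**Lemma 8 (Sampling).** *The mean of a random vector in $[0,1]^K$ is within $\beta$, in sup norm, of an average of $\lceil\beta^{-2}\log(2K)\rceil$ points of its support.*

This follows from Hoeffding's inequality and a union bound.

**Lemma 9 (Exponential weights [5, Chapters 2 and 3]).** *Let $\mathcal E$ be a finite set of experts, with predictions and labels in $[0,1]$. Over $N$ rounds, the exponentially weighted average with a suitable learning rate has regret at most $\sqrt{N\log|\mathcal E|/2}$ for the absolute loss, and at most $2\log|\mathcal E|$ for the square loss.*

**Lemma 10 (Set disjointness [12, 19]).** *Suppose two parties hold subsets of $[d]$. A randomized protocol that decides whether the subsets intersect, with success probability at least $0.6$ on every input, communicates $\Omega(d)$ bits.*

Let $\mathcal G$ be a family of partial functions from a finite set $E$ to $[0,1]$. Pairs $(e_i,t_i)\in E\times[0,1]$ are *$\beta$-shattered* if, for every index set $I$, some $v\in\mathcal G$ is defined at all the $e_i$ and satisfies
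$$v(e_i)\ge t_i+\beta\ \text{ for }i\in I,\qquad v(e_i)\le t_i\ \text{ for }i\notin I.$$

**Lemma 11 (Partial functions).** *Let $\beta\in(0,1]$, and suppose that every $\beta$-shattered set has at most $d$ pairs. Then there is a set of total functions $E\to[0,1]$, of log-size $O((d+1)\log^2(2|E|/\beta))$, such that every $v\in\mathcal G$ is within $\beta$ of one of them on its domain.*

*Proof.* We use the quasipolynomial Sauer–Shelah–Perles lemma of [1]. It states that a class of partial Boolean functions on $N\ge2$ points with VC dimension at most $d$ can be extended to total functions using only $N^{O((d+1)\log N)}$ distinct extensions.

Take as points the pairs $(e,t)$ where $t\in[0,1]$ is a multiple of $\beta$. For $v\in\mathcal G$, label $(e,t)$ by $1$ if $v(e)\ge t+\beta$ and by $0$ if $v(e)\le t$. Leave it undefined otherwise. When $v(e)$ is defined, at most one threshold at $e$ is unlabeled. So, in any extension, $\beta$ times the number of ones at $e$ is within $\beta$ of $v(e)$. Clip this estimate to $[0,1]$. ∎

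## B Missing Proofs in Section 4

### B.1 Proof of Lemma 5

Let $P(T)$ be the product of $P(\tau)$ over the trajectories in $T$. The transcript has probability $P(T)\bar w(T)$ in the ordinary run and $P(T)w_j(T)$ in the planted run. On covering transcripts, the first is at most twice the second. Given $T$, the replayed and planted answers have the same law. This proves the second claim.

For the first claim, fix $T$ with $\bar w(T)>0$ and put $u=p(U)$. Let $N(G)$ count the positions of $G$ that lie in $U$. Define the distribution $Q(G)=p^k(G)w_G(T)/\bar w(T)$. Then
$$\mathbb E_QN=k\sum_{j\in U}p(j)\frac{w_j(T)}{\bar w(T)}\le\frac{ku}2.$$
By Jensen's inequality and $w_G\le1$,
$$\bar w(T)\,2^{-ku/2}\le\bar w(T)\,\mathbb E_Q2^{-N}\le\mathbb E_{p^k}2^{-N}=(1-u/2)^k\le e^{-ku/2}.$$
Since $(1-\log2)/2>1/7$, this gives $ku\le7\log(1/\bar w(T))$.

Finally, $\mathbb E[1/\bar w(T)]\le\sum_TP(T)=A^{nH}$. Jensen's inequality then gives $\mathbb E\log(1/\bar w(T))\le nH\log A$. ∎

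### B.2 Proof of Lemma 6

Let $W_\ell=\sum_j2^{\#\{\ell'<\ell\,:\,j\in U_{\ell'}\}}$. Then $W_1=J$ and $W_{\ell+1}=W_\ell(1+p_\ell(U_\ell))$. By Lemma 5, $\mathbb EW_{L+1}\le1.1^LJ$.

If some task is uncovered in at least $L/2$ phases, then $W_{L+1}\ge2^{L/2}$. By Markov's inequality, this has probability at most $J(1.1/\sqrt2)^L\le Je^{-L/4}\le\delta/2$. ∎

### B.3 Proof of Lemma 7

Write $p=p_\ell$, and define
$$\mathrm{loss}_j(c)=\sum_{z\in Z_p}d^{\pi_j}(z)\,\big|c(z)-V^{\pi_j}_{r_j}(z)\big|.$$
Consider the planted run for $j$. The rows private to the planted position contribute at most $\gamma$ in expectation, by Lemma 4. A row $z\in Z_p$ with $z\sim\pi_j$ fails to be private with probability at most $k\mu(z)\le\gamma$, and $\sum_zd^{\pi_j}(z)\le1$. The expected loss is therefore at most $2\gamma$. Lemma 5 gives
$$\mathbb E[\mathbf 1\{j\notin U_\ell\}\,\mathrm{loss}_j(c_j)]\le4\gamma.$$

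The exits of $j$ form an antichain, and every trajectory of $\pi_j$ contains exactly one. A fresh episode reaches a history $x$ with probability $P(x)\mu(x)$. Hence, given $c_j$,
$$\mathbb EX_j=\sum_{\text{exits }x}P(x)u_j(x).$$
This quantity lies in $[0,1]$ and is within $\mathrm{loss}_j(c_j)$ of $v_j$.

Also $0\le X_j\le k/\gamma$, so $\mathrm{Var}(X_j)\le k/\gamma$. The average over $\lceil k/\gamma^3\rceil$ fresh episodes has expected deviation at most $\gamma$ from its mean. Adding the two errors proves the lemma. ∎

### B.4 Proof of Theorem 1 and Corollary 1

Call phase $\ell$ *wrong for $j$* if $j$ is covered and $|\hat v_{\ell,j}-v_j|>\epsilon/3$. By Lemma 7, this has conditional probability at most $15\gamma/\epsilon=0.02$. If $N_j$ counts the wrong phases, then $\mathbb E2^{N_j}\le1.02^L$. Hence
$$\Pr(N_j\ge L/4)\le1.02^L\,2^{-L/4}\le e^{-L/7}\le\frac\delta{2J}.$$

Combine this with Lemma 6. With probability at least $1-\delta$, every task has more than $L/2$ estimates, of which fewer than $L/4$ are wrong. All medians are then accurate to $\epsilon/3$. Each list contains an $\epsilon/3$-optimal policy, so every returned policy is $\epsilon$-optimal.

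A phase uses $n+\lceil k/\gamma^3\rceil=\mathrm{poly}(Db/\epsilon)$ episodes. By Lemma 1, $\log J\le\log M+\mathrm{poly}(Db/\epsilon)$. Since $b=O(H\log(SA))$, Theorem 1 follows.

For Corollary 1 we use the same cover as [22]. By Lemma 8, every convex combination is within $\epsilon/4$, in sup norm, of an average of $O(b/\epsilon^2)$ of the rewards. Apply Theorem 1 at accuracy $\epsilon/2$ to these $M^{O(b/\epsilon^2)}$ averages. ∎

### B.5 Proof of Theorem 2

Let the tasks be the $M$ rewards. An answer is a policy, and its loss is its suboptimality. The group learner is the algorithm attaining $n=N_k(\epsilon)$, padded to exactly $n$ episodes.

Run $L=\lceil4\epsilon^{-1}\log(2M/\epsilon)\rceil$ phases of the ordinary run, replay and reweighting. For each reward, return the uniform mixture of its replayed policies, or any policy if it has none.

Fix a reward. Let $Y_\ell\in[0,1]$ be its loss in phase $\ell$ if it is covered, and $0$ otherwise. By Lemma 5, $Y_\ell$ has conditional mean at most $2\epsilon$. Since $e^y\le1+(e-1)y$ on $[0,1]$,
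$$\Pr\Big(\sum_\ell Y_\ell>4\epsilon L\Big)\le e^{(2(e-1)-4)\epsilon L}\le\frac\epsilon{2M}.$$

Apply Lemma 6 with $\delta=\epsilon$. With probability at least $1-\epsilon$, every mixture has loss at most $4\epsilon L/(L/2)=8\epsilon$. The expected maximum loss is thus at most $9\epsilon$. ∎

## C Supplementary Proofs in Section 4

Throughout this appendix, $\mathcal P$ is $(D,q)$-learnable. A *message* is a bit string that depends on $P$ and is decoded by a rule that does not. The length of a message bounds the log-size of the set of possible decodings.

### C.1 Betting Payoffs

An antichain $Z$ of rows is *avoidable* if some action $a_0$ is the last action of no row in $Z$. Since $A\ge2$, every antichain of rows splits into two avoidable ones. It is therefore enough to prove statements about regression problems for avoidable $Z$, at half the accuracy.

If $Z$ is avoidable and a payoff $f$ vanishes on trajectories that miss $Z$, then
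$$V_f^*=\max_\pi\sum_{z\in Z}d^\pi(z)\,\big(V^*_f(z)\big)_+.\tag{2}$$
The upper bound is immediate. For the lower bound, follow $\pi$ until it is about to enter some $z\in Z$. If $V_f^*(z)<0$, play $a_0$ from then on. Otherwise enter $z$ and continue optimally.

For a regression problem and $c:Z\to[0,1]$, define
$$f_c^\pm(\tau)=\begin{cases}\pm(r(\tau)-c(z))&\text{if }\tau\text{ enters }z\in Z\text{ and then follows }\sigma,\\-1&\text{if }\tau\text{ enters }Z\text{ and later departs from }\sigma,\\0&\text{if }\tau\text{ misses }Z.\end{cases}$$
Departing from $\sigma$ never helps, so $V^*_{f_c^\pm}(z)=\pm(g(z)-c(z))$. For avoidable $Z$, (2) gives
$$V^*_{f_c^\pm}=\big\|(\pm(g-c))_+\big\|_P,\qquad\|g-c\|_P\le V^*_{f_c^+}+V^*_{f_c^-}.\tag{3}$$

For deterministic $\pi$, two further quantities are optimal values of payoffs that do not depend on $P$:
$$V_f^\pi\qquad\text{and}\qquad\sum_zd^\pi(z)\big(\pm(g(z)-c(z))\big)_+.\tag{4}$$
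For the first, change $f$ to $-1$ on trajectories inconsistent with $\pi$. For the second, restrict $Z$ to the rows consistent with $\pi$ and apply (3).

### C.2 Proof of Lemma 1

Run the learner for $f$ at accuracy $\alpha/4$, and draw a deterministic policy from its output. By Markov's inequality, this policy is $\alpha/2$-optimal with probability at least $1/3$. Once all internal randomness is fixed as a seed, the policy is a function of a transcript of $\mathrm{poly}(Db/\alpha)$ bits.

By rounding the numbers $P(\tau)$, choose $\mathcal P_0\subseteq\mathcal P$ of log-size $O(2^b\log(2^b/\alpha))$ such that every $P\in\mathcal P$ has some $P_0\in\mathcal P_0$ with $\sum_\tau|P(\tau)-P_0(\tau)|\le\alpha/8$. Policy values under $P$ and $P_0$ differ by at most $\alpha/4$. An $\alpha/2$-optimal policy for $P_0$ is thus $\alpha$-optimal for $P$.

By a union bound, there are $O(1+\log|\mathcal P_0|)$ seeds such that every $P_0\in\mathcal P_0$ receives an $\alpha/2$-optimal policy from one of them on some transcript. Let $\Pi(f,\alpha)$ contain the outputs for these seeds on all transcripts. The number of seeds has logarithm $O(b+\log(1/\alpha))$, which gives the size bound. ∎

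We also need lists for regression along one known policy.

**Lemma 12.** *For each regression problem, deterministic policy $\pi$ and accuracy $\alpha$, there is a set $\mathcal C(\pi,\alpha)$ of functions $Z\to[0,1]$, of log-size $\mathrm{poly}(Db/\alpha)$, such that every $P\in\mathcal P$ has a member $c$ with*
$$\sum_zd^\pi(z)|g(z)-c(z)|\le\alpha.$$

*Proof.* We may assume that $Z$ is avoidable and that all its rows are consistent with $\pi$. Let $u=\lceil6/\alpha\rceil$ and $t_i=i/u$ for $i\in[u]$, and regard $t_i$ as a constant function on $Z$.

Choose an $\alpha/(2u)$-optimal policy $\pi_i\in\Pi(f^+_{t_i},\alpha/(2u))$, and set $c_i(z)=\mathbf 1\{z\sim\pi_i\}$. The value of $\pi_i$ is at most $\sum_zP(z)c_i(z)(g(z)-t_i)$. The optimal value is $\sum_zP(z)(g(z)-t_i)_+$. Hence
$$\sum_zP(z)\,e_i(z)\le\frac\alpha{2u},\qquad\text{where }e_i=|g-t_i|\,\big|c_i-\mathbf 1\{g>t_i\}\big|.$$

Let $c=\frac1u\sum_ic_i$. The function $\frac1u\sum_i\mathbf 1\{g>t_i\}$ is within $1/u$ of $g$, and at most two thresholds are closer than $1/u$ to $g(z)$. Therefore $|c-g|\le3/u+\sum_ie_i$, and the weighted error is at most $\alpha$. The function $c$ is determined by $(\pi_1,\dots,\pi_u)$, which gives the size bound. ∎

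### C.3 Proof of Lemma 2

Write each state as $\lceil\log_2S\rceil$ bits. A *node* is a prefix of a trajectory that may stop in the middle of a state. Full trajectories are leaves, other histories are *decision nodes*, and all remaining nodes are *chance nodes*. The tree has depth at most $b$ and at most $2^{b+1}$ nodes. The quantities $P(x)$, $d^\pi(x)$ and $V_r^*(x)$ extend to nodes of positive probability.

**Lemma 13 (Few nodes are shattered).** *Let $x_1,\dots,x_d$ be an antichain of distinct nodes, let $r_i$ be rewards, and let $t_i\in[0,1]$. Suppose that for every $I\subseteq[d]$, some $P_I\in\mathcal P$ satisfies:*

- *$P_I(x_i)\ge\beta$ for all $i$;*
- *$V^*_{r_i}(x_i)\ge t_i+\beta$ for $i\in I$, and $V^*_{r_i}(x_i)\le t_i$ for $i\notin I$.*

*Then $d\le\mathrm{poly}(Db/\beta)$.*

*Proof.* Let $z_i$ be the longest row that is a prefix of $x_i$, if there is one. Nodes with the same $z_i$, or with none, are disjoint events under a single policy. Each such group therefore has at most $1/\beta$ members. So we can keep at least $(\beta d-1)/(2H)$ nodes whose rows $z_i$ exist, are distinct, have equal length and form an avoidable set.

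Let Alice hold a subset $I$ of the kept indices, and let Bob hold a subset $I'$. Bob forms the payoff $f$ that equals $r_i-t_i$ below $x_i$ for $i\in I'$, and zero elsewhere. No action lies between $z_i$ and $x_i$. So, under $P_I$ and for $i\in I'$,
$$V_f^*(z_i)=P_I(x_i\mid z_i)\big(V^*_{r_i}(x_i)-t_i\big).$$
By (2), $V_f^*=0$ if $I\cap I'=\emptyset$, and $V^*_f\ge\beta^2$ otherwise.

Bob runs the learner for $f$ at accuracy $\beta^2/3$ while Alice simulates $P_I$. He then executes its output $O(\beta^{-4})$ times and compares the average payoff with $\beta^2/3$. This decides disjointness with probability at least $0.6$. Each episode costs $b$ bits of communication, so Lemma 10 gives the claim. ∎

For the rest of this subsection, rescale the payoffs to rewards $r_1,\dots,r_K$. Fix $\gamma\le1/6$, and put
$$\kappa=\gamma/b,\qquad v_x=(V^*_{r_j}(x))_{j\in[K]}.$$

**Lemma 14 (Unlikely nodes have short descriptions).** *There is $\theta\in(0,1)$, independent of $K$ and with $1/\theta\le\mathrm{poly}(Db/\gamma)$, and there is a set $\mathcal F\subseteq[0,1]^K$ of log-size $\mathrm{poly}(Db/\gamma)\log^2K$, such that the following holds for every $P\in\mathcal P$.*

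*Call $x$ good if $v_x$ is within $\gamma$ of $\mathcal F$ in sup norm. Let $X$ be an antichain of nodes consistent with one deterministic policy. If $P(x)\in[\kappa\theta/2,2\theta]$ for all $x\in X$ and $\sum_{x\in X}P(x)\ge\gamma$, then $X$ contains a good node.*

*Proof.* Put $\gamma'=\gamma/\log_2(8/\kappa)$ and $\beta=\gamma/5$. After passing to a subset of $X$, we may assume that the masses $P(x)$ are within a factor $2$ of each other and sum to at least $\gamma'$. With $N=|X|$,
$$\frac{\gamma'}{2\theta}\le N\le\frac2{\kappa\theta},\qquad P(x)\ge\frac{\gamma'}{2N}.$$

Let $Y_x$ be the set of histories first reached from $x$. If $x$ is itself a history, then $Y_x=\{x\}$. No action is taken on the way to $Y_x$, so
$$v_x(j)=\mathbb E_{y\sim P(\cdot\mid x)}V^*_{r_j}(y).$$

**Step 1: one reward asks a question at every node.** For $\mathbf j\in[K]^X$, let $r_{\mathbf j}$ equal $r_{j_x}$ below $x$, and zero elsewhere. Set $\alpha=\beta\gamma'/4$.

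For each $\pi\in\Pi(r_{\mathbf j},\alpha)$, consider the regression problem with policy $\pi$, reward $r_{\mathbf j}$ and rows $(y,\pi(y))$ for non-leaf $y\in\bigcup_xY_x$. Each $c\in\mathcal C(\pi,\alpha)$ defines an *expert*
$$e(y)=\begin{cases}r_{\mathbf j}(y)&\text{if }y\text{ is a leaf},\\\mathbf 1\{y\sim\pi\}\,c(y,\pi(y))&\text{otherwise.}\end{cases}$$
The set $\mathcal E(X,\mathbf j)$ of these experts does not depend on $P$. Its log-size is at most some $B\ge1$ with $B=\mathrm{poly}(Db/\gamma)$. This bound does not involve $\theta$ or $K$, so we may define $\theta=\gamma'\beta^2/(2B)$.

One policy reaches all of $X$, so $V^*_{r_{\mathbf j}}=\sum_yP(y)V^*_{r_{\mathbf j}}(y)$. An $\alpha$-optimal $\pi$ therefore satisfies
$$\sum_yP(y)\big(V^*_{r_{\mathbf j}}(y)-\mathbf 1\{y\sim\pi\}V^\pi_{r_{\mathbf j}}(y)\big)\le\alpha,$$
and every term is nonnegative. With Lemma 12, some expert has $\sum_yP(y)|e(y)-V^*_{r_{\mathbf j}}(y)|\le2\alpha$. The lower bound on $P(x)$ then gives
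$$\frac1N\sum_{x\in X}\mathbb E_{y\sim P(\cdot\mid x)}\big|e(y)-V^*_{r_{j_x}}(y)\big|\le\beta.\tag{5}$$

**Step 2: the other nodes predict one node.** Fix any distributions $\rho_x$ on $[K]$. Draw $j_x\sim\rho_x$ and $y_x\sim P(\cdot\mid x)$, all independently. Let $\lambda_x$ be $V^*_{r_{j_x}}(y_x)$ rounded down to a multiple of $\beta/2$.

Go through $X$ in lexicographic order. Predict each label $\lambda_x$ by exponential weights for the absolute loss, using the predictions $e(y_x)$ of the experts in $\mathcal E(X,\mathbf j)$. Since $N\ge B/\beta^2$, Lemma 9 bounds the average regret by $\beta$.

The expert in (5) does not depend on the $y_x$. Allowing twice for rounding, the predictions $\hat\lambda_x$ therefore satisfy
$$\frac1N\sum_x\mathbb E\big|\hat\lambda_x-V^*_{r_{j_x}}(y_x)\big|\le3\beta.$$
Choose a node $x$ with expected error at most $3\beta$, and fix the draws at the other nodes so that this bound is preserved. Then $\hat\lambda_x=\phi(j_x,y_x)$ for a function $\phi$ determined by $X$, by $x$, and by the triples $(j_{x'},y_{x'},\lambda_{x'})$ for $x'\ne x$. These data take $O(N(b+\log(K/\beta)))$ bits.

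By Jensen's inequality, $\bar\phi(j)=\mathbb E_y\phi(j,y)$ satisfies $\mathbb E_{j\sim\rho_x}|\bar\phi(j)-v_x(j)|\le3\beta$. By Lemma 8, $\bar\phi$ is within $\beta$ of an average of $\phi(\cdot,y)$ over $O(\beta^{-2}\log K)$ histories $y$.

Let $\mathcal F_0$ be the set of all vectors that have a description of this form with $N\le2/(\kappa\theta)$. It does not depend on $P$, and its log-size is $\mathrm{poly}(Db/\gamma)\log K$. We have shown that for every family $(\rho_x)$, some $x\in X$ satisfies
$$\min_{f\in\mathcal F_0}\mathbb E_{j\sim\rho_x}|f(j)-v_x(j)|\le4\beta.\tag{6}$$

**Step 3: from average to uniform accuracy.** Some $x$ satisfies (6) for every $\rho_x$. Otherwise, choosing a violating distribution at each node would contradict Step 2.

For this $x$, the minimax theorem gives a distribution on $\mathcal F_0$ with $\mathbb E_f|f(j)-v_x(j)|\le4\beta$ for every $j$. By Lemma 8, an average of $O(\beta^{-2}\log K)$ members of $\mathcal F_0$ is within $5\beta=\gamma$ of $v_x$. Let $\mathcal F$ be the set of all such averages. ∎

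We now prove Lemma 2 by giving a message from which all $K$ optimal values can be recovered to within $6\gamma$. Each part of the message is an index into a set from Lemma 11. That set is built for the environments that share all earlier parts.

**Part 1: the likely nodes.** We define *active* nodes and estimates $\hat P$ depth by depth. The root is active, with $\hat P=1$. An active node $x$ is *expanded* if it is not a leaf and $\hat P(x)>\theta$.

- All children of an expanded decision node are active and inherit its estimate.
- For the expanded chance nodes at the current depth, the message gives next-bit probabilities $\hat P(\cdot\mid x)$ to within $\zeta=\kappa/(4b)$. A child $x'$ is active if $\hat P(x'\mid x)\ge\kappa$, and then $\hat P(x')=\hat P(x)\hat P(x'\mid x)$.

On an active chance edge, the ratio of true to estimated probability lies in $[1-\frac1{4b},1+\frac1{4b}]$. Every active node therefore satisfies
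$$\hat P(x)/2\le P(x)\le2\hat P(x),\qquad P(x)\ge\kappa\theta/2.$$

The probability that the next bit is $1$ equals $V_r^*(x)$ for an indicator reward $r$. Shattered pairs must have distinct nodes, and nodes of equal depth form an antichain. Lemma 13, with $\beta=\min\{\zeta,\kappa\theta/2\}$, thus bounds the size of a $\zeta$-shattered set. By Lemma 11, each of the at most $b$ depths costs $\mathrm{poly}(Db/\gamma)$ bits.

**Part 2: the frontier.** Let $X^\circ$ be the set of active nodes that are neither leaves nor expanded. It is an antichain, and $P(x)\in[\kappa\theta/2,2\theta]$ on it. Associate with $P$ the partial function $(x,j)\mapsto v_x(j)$ on $X^\circ\times[K]$, defined when $x$ is good.

Consider a $3\gamma$-shattered set. Keeping one pair per node and applying Lemma 13 shows that it involves at most $\mathrm{poly}(Db/\gamma)$ nodes. At any one node it has at most $\log_2|\mathcal F|$ pairs. Indeed, vectors realizing different patterns differ by at least $3\gamma$ in some coordinate, so they are close to different members of $\mathcal F$.

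By Lemma 11, $\mathrm{poly}(Db/\gamma)\log^4K$ further bits give estimates $\hat v_x(j)\in[0,1]$ that are accurate to $3\gamma$ at every good frontier node.

**Decoding.** Fix $j$, and run backward induction on the active tree with the probabilities $\hat P(\cdot\mid x)$. Use $\hat v_x(j)$ on the frontier, the known reward at leaves, and zero at inactive children. Let $\mathrm{err}(x)$ be the absolute error at $x$.

At an expanded decision node, the error is at most the largest error of a child. An expanded chance node has at most one inactive child, whose conditional probability is at most $\kappa+\zeta$. Hence
$$\mathrm{err}(x)\le\sum_{x'\text{ active}}P(x'\mid x)\,\mathrm{err}(x')+\kappa+3\zeta.$$
Unrolling these inequalities, and using $3\zeta\le\kappa$, gives
$$\mathrm{err}(\text{root})\le2\kappa b+\max_\pi\sum_{x\in X^\circ}d^\pi(x)\,\mathrm{err}(x).$$

The first term is $2\gamma$. Good nodes contribute at most $3\gamma$ to the second. By Lemma 14, the other frontier nodes consistent with any deterministic $\pi$ have total mass below $\gamma$. The error is thus at most $6\gamma$, and rescaling $\gamma$ proves Lemma 2. ∎

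### C.4 Proof of Lemma 3

Lemma 2 cannot be applied to all policies at once, because their number is doubly exponential. We first perturb the payoff so that near-optimal policies are almost unique.

**Lemma 15 (Isolation).** *For each $\gamma\in(0,1)$, there are $\eta\le\gamma/48$ and functions $\xi_1,\dots,\xi_K$ from trajectories to $[0,\gamma]$, with $1/\eta$ and $\log K$ at most $\mathrm{poly}(b/\gamma)$, such that the following holds. For every environment $P$, every $f$ with values in $[-1,1]$, and all deterministic policies $\pi_j,\pi'_j$ that are $\eta$-optimal for $f+\xi_j$,*
$$\frac1K\sum_{j=1}^K\mathrm{TV}\big(P^{\pi_j},P^{\pi_j'}\big)\le\gamma.$$

*Proof.* Set
$$\lambda=\frac\gamma{H\log(2^{b+3}/\gamma)},\qquad\Delta=\frac{\gamma\lambda}{16H},\qquad\eta=\frac{\gamma\Delta}{48}.$$
Give each row an independent exponential variable of mean $\lambda$. Let $\xi(\tau)$ be the sum of these variables over the $H$ rows of $\tau$. A union bound shows that $\max\xi\le\gamma$ except with probability $\gamma/8$.

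Fix $P$ and $f$. Let $\pi^*$ be the backward-induction policy for $f+\xi$, with fixed tie-breaking. Call $\tau$ *clear* if each of its actions beats every alternative by at least $\Delta$ in optimal value. A clear trajectory is consistent with $\pi^*$.

Suppose $\tau\sim\pi^*$, and add $\Delta$ to each of the $H$ variables on $\tau$. At each history on $\tau$, the chosen action gains at least $\Delta$ more than any alternative, so $\tau$ becomes clear. The shift multiplies the density by $e^{-H\Delta/\lambda}$. Therefore
$$\Pr(\tau\text{ is clear})\ge e^{-H\Delta/\lambda}\Pr(\tau\sim\pi^*).$$
Sum over $\tau$ with weights $P(\tau)$. On average over $\xi$, the trajectory of $\pi^*$ fails to be clear with probability at most $H\Delta/\lambda=\gamma/16$.

Couple any $3\eta$-optimal policy with $\pi^*$ until their actions differ. Departing from a clear trajectory loses at least $\Delta$, so this happens with probability at most $3\eta/\Delta=\gamma/16$.

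Let $\psi(P,f,\xi)$ be the largest total variation distance between two deterministic $3\eta$-optimal policies. The triangle inequality gives $\mathbb E\psi\le\gamma/4$. Now replace $\xi$ by zero whenever $\max\xi>\gamma$. After this change, $\mathbb E\psi\le3\gamma/8$.

By rounding, choose a set of pairs $(P_0,f_0)$, of log-size $O(2^b\log(2^b/\eta))$, such that every $(P,f)$ has a pair with
$$\sum_\tau|P(\tau)-P_0(\tau)|\le\eta/4,\qquad\|f-f_0\|_\infty\le\eta/2.$$
By Hoeffding's inequality, there are $K=O(\gamma^{-2}2^b\log(2^b/\eta))$ draws $\xi_j$ for which the average of $\psi(P_0,f_0,\xi_j)$ is at most $\gamma/2$ for every pair.

Passing from $(P,f)$ to its pair changes policy values by at most $\eta$, so $\eta$-optimal policies become $3\eta$-optimal. It changes total variation distances by at most $\eta/4$. The lemma follows. ∎

We now prove Lemma 3. Assume that $Z$ is avoidable, and take $\eta$ and $\xi_1,\dots,\xi_K$ from Lemma 15. For each sign $\nu\in\{+,-\}$, define
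$$\Phi^\nu(c)=\frac1K\sum_{j=1}^KV^*_{f_c^\nu+\xi_j},\qquad\text{so that}\quad V^*_{f_c^\nu}\le\Phi^\nu(c)\le2.$$
We show that, given any $c$, a short message lets the decoder improve both potentials.

**Finding a direction.** For each $(\nu,j)$, consider every $\pi\in\Pi(f_c^\nu+\xi_j,\eta/3)$ and every $\tilde c\in\mathcal C(\pi,\gamma)$. By (4), the quantities
$$V^\pi_{f_c^\nu+\xi_j}\qquad\text{and}\qquad\sum_zd^\pi(z)\big(\pm(g(z)-\tilde c(z))\big)_+$$
are optimal values of at most $\exp(\mathrm{poly}(Db/\gamma))$ payoffs known to the decoder. By Lemma 2, a message of $\mathrm{poly}(Db/\gamma)$ bits gives all of them to within $\eta/3$.

For each $(\nu,j)$, the decoder picks the policy $\pi_{\nu,j}$ with the largest estimated value. This policy is $\eta$-optimal. It then picks the function $c_{\nu,j}$ with the smallest estimated error along that policy. The true error of this function is at most $\gamma+4\eta/3\le2\gamma$.

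Let $\hat g(z)$ be the average of $c_{\nu,j}(z)$ over the pairs with $z\sim\pi_{\nu,j}$, or zero if there are none. All these policies reach $z$ with the same probability $P(z)$. Convexity at each row therefore gives
$$\sum_{\nu,j}\sum_zd^{\pi_{\nu,j}}(z)\,|g(z)-\hat g(z)|\le4K\gamma.\tag{7}$$

**Taking a step.** Put $s=\eta/2$ and $c'=(1-s)c+s\hat g$. Fix $\nu$, and let $\pi_j'$ be a deterministic optimal policy for $f^\nu_{c'}+\xi_j$. Since $\|f^\nu_{c'}-f^\nu_c\|_\infty\le s$, this policy is $\eta$-optimal for $f_c^\nu+\xi_j$.

The sum $\sum_zd^\pi(z)|g(z)-\hat g(z)|$ is the expectation under $P^\pi$ of a function with values in $[0,1]$. Lemma 15 and (7) thus imply
$$\frac1K\sum_jV^{\pi_j'}_{f^\nu_{\hat g}+\xi_j}\le\gamma+\frac1K\sum_j\sum_zd^{\pi'_j}(z)\,|g(z)-\hat g(z)|\le6\gamma.$$
Since $f^\nu_{c'}=(1-s)f^\nu_c+sf^\nu_{\hat g}$, we conclude that
$$\Phi^\nu(c')\le(1-s)\,\Phi^\nu(c)+6s\gamma.$$

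Start from $c=0$ and take $\lceil s^{-1}\log(2/\gamma)\rceil$ steps. Both potentials are then at most $7\gamma$, and (3) gives $\|g-c\|_P\le14\gamma$. The messages have total length $\mathrm{poly}(Db/\gamma)$. Let $\mathcal C$ be the set of possible final functions, and rescale $\gamma$. ∎

### C.5 Proof of Lemma 4

It suffices to achieve error $\gamma/2$ for avoidable $Z$. Let $\alpha=\gamma^2/100$, and take $\mathcal C$ from Lemma 3 at accuracy $\alpha$. `Row-Regression` runs exponential weights over $\mathcal C$, with the square loss, for $R=1+\lceil2\alpha^{-1}\log|\mathcal C|\rceil$ rounds. Round $t$ proceeds as follows.

1. Let $c_t$ be the current weighted average of $\mathcal C$.
2. Pick a uniformly random sign $\nu$. Run the single-reward learner for $f^\nu_{c_t}$ at accuracy $\alpha$, obtaining $\pi_t$.
3. Follow $\pi_t$ until it enters a row $z_t\in Z$, and follow $\sigma$ afterwards. Update the weights with the label $r(\tau_t)$ at $z_t$.

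If the episode misses $Z$, all losses and errors in that round count as zero. The output is $\bar c=\frac1R\sum_tc_t$.

The label has conditional mean $g(z_t)$, and some $c^*\in\mathcal C$ has $\|g-c^*\|_P\le\alpha$. Lemma 9 therefore gives
$$\mathbb E\sum_t(g(z_t)-c_t(z_t))^2\le2\log|\mathcal C|+R\alpha\le2R\alpha.$$

Given $\pi_t$, the expectation of $|g(z_t)-c_t(z_t)|$ is at least $\max\{0,V^{\pi_t}_{f^\nu_{c_t}}\}$. The learner succeeds with probability at least $2/3$. Averaging over the sign and using (3),
$$\mathbb E|g(z_t)-c_t(z_t)|\ge\tfrac13\mathbb E\|g-c_t\|_P-\tfrac23\alpha.$$
Convexity and the Cauchy–Schwarz inequality now give
$$\mathbb E\|g-\bar c\|_P\le3\sqrt{2\alpha}+2\alpha\le\gamma/2.$$

The number of episodes is $\mathrm{poly}(Db/\gamma)$, uniformly over regression problems. We pad the procedure so that it always uses the same number. ∎

## D Lower Bound Construction

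### D.1 Proof of Proposition 1(a)

**Step 1: the class.** For every nonempty binary string $y$ of length at most $d$, choose $\chi_y\in\{\pm1\}^N$. Require $|\langle\chi_y,\chi_{y'}\rangle|\le1/(8d^2)$ for distinct strings, where the inner product is normalized by $N$. By Hoeffding's inequality, random vectors achieve this with $N=O(d^5)$.

The environment is indexed by $\omega\in\{0,1\}^d$. From a fixed initial state, action $i\in[d]$ leads to the state $(u,\chi_{\omega_{\le i}}(u))$, with $u$ uniform on $[N]$.

**Step 2: learnability.** For any reward, action $i$ has value $\bar r_i+\langle\chi_{\omega_{\le i}},h_i\rangle$, where $\bar r_i$ and $h_i$ are known and $|h_i|\le1/2$. If $\alpha<1/d$, sampling every action directly costs $O(\alpha^{-3}\log d)$ episodes.

Suppose $\alpha\ge1/d$. Call $y$ *relevant* if $|\langle\chi_y,h_{|y|}\rangle|>\alpha/2$. If $t\ge1$ strings of one length are relevant, the Cauchy–Schwarz inequality applied to their signed sum gives
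$$t^2\alpha^2\le t+t^2/(8d^2).$$
Hence $t\le2d^2$. The relevant strings and their prefixes thus form a binary tree with $O(d^4)$ vertices.

To test whether $y$ is a prefix of $\omega$, play action $|y|$ and compare the observed sign with $\chi_y(u)$. A prefix always passes, and any other string fails with probability at least $1/3$.

A tree of maximum degree three has an edge with a constant fraction of its vertices on each side. So $O(\log d)$ tests, each repeated $O(\log d)$ times, find the longest prefix of $\omega$ in the tree with probability at least $2/3$. This determines every action's value to within $\alpha/2$. The class is therefore $(O(\log d),3)$-learnable.

**Step 3: the lower bounds.** For a string $y$ of length $i-1$, let $r^y$ pay
$$\tfrac12+\tfrac14v\big(\chi_{y1}(u)-\chi_{y0}(u)\big)$$
when action $i$ leads to $(u,v)$. Let it pay $1/2$ for every other action. If $y=\omega_{<i}$, action $i$ has value above $0.74$ when $\omega_i=1$ and below $0.26$ when $\omega_i=0$. A $0.05$-optimal policy for $r^y$ therefore reveals $\omega_i$.

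Let $\omega$ be uniform. Let $W$ consist of the seed and transcript of an explorer that plays $n$ episodes without seeing the reward. The seed and the indices $u$ are independent of $\omega$, and the rest of $W$ is determined by them and $n$ signs. So $I(\omega;W)\le n$ bits.

On the other hand, $W$ and $\omega_{<i}$ predict $\omega_i$ with probability at least $2/3$. With $h_2$ the binary entropy, Fano's inequality gives
$$n\ge\sum_{i=1}^dI(\omega_i;W\mid\omega_{<i})\ge d\,(1-h_2(1/3))>0.08\,d.$$

If all $M=2^d-1$ rewards $r^y$ are known, their policies together reveal $\omega$. From $n$ signs, $\omega$ can be guessed with probability at most $2^{n-d}$. Hence $n\ge d-1$. ∎

### D.2 Proof of Proposition 1(b)

Let $d+1=2^u\ge4$, and identify states and actions with $\mathbb F_2^u$. The environment is indexed by $\omega\ne0$, and the initial state is fixed. After the first action $a$, the state $s_2$ is uniform, except that for $a=\omega$ it is uniform on $\{s:\langle s,\omega\rangle=0\}$. The last transition is fixed and known.

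For a Markov reward, put $h(s)=\max_ar_2(s,a)$, with Fourier coefficients $\hat h$. The first action $a$ has optimal value
$$\tfrac12\big(r_1(s_1,a)+\hat h(0)+\mathbf 1\{a=\omega\}\hat h(a)\big).$$
By Parseval's identity, at most $\alpha^{-2}$ nonzero actions have $|\hat h(a)|>\alpha$. Test each of them by checking $\langle s_2,a\rangle=0$ in $O(\log(2/\alpha))$ episodes. With probability at least $2/3$, all values are then known to within $\alpha/2$.

For each $m\ne0$, let the first step pay $1$ for action $0$, pay $3/4$ for action $m$, and pay $0$ otherwise. Let the second step pay $\mathbf 1\{\langle s_2,m\rangle=0\}$. The best first action is $m$ if $m=\omega$ and $0$ otherwise, with a gap of at least $1/8$. So $0.05$-optimal policies for these $d$ rewards reveal $\omega$.

Until $\omega$ is played as a first action, the interaction can be coupled with one in which every $s_2$ is uniform. For uniform $\omega$, a learner with $n$ episodes therefore succeeds with probability at most $(n+1)/d$. ∎

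### D.3 Proof of Proposition 1(c)

The actions are the vectors $a\in\mathbb F_2^d$. From a fixed initial state, action $a$ leads to the state $\langle a,\omega\rangle$, where $\omega\in\mathbb F_2^d$ is unknown.

Given a reward, sort the pairs $(a,v)$ of action and next state by decreasing reward. Associate with each pair the affine function $\langle a,\cdot\rangle+v+1$. The first function that equals $1$ at $\omega$ identifies an optimal action. That function is not in the span of its predecessors, so we may delete every function that is. At most $d+1$ remain.

If an initial segment of this list contains a function equal to $1$ at $\omega$, a random subset sum of the segment equals $1$ at $\omega$ with probability $1/2$. Otherwise it never does. One episode evaluates such a sum. Binary search therefore finds an optimal action from $O(\log^2d)$ episodes with probability at least $2/3$.

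For $i\in[d]$, let $r^i$ pay the observed bit when the action is the $i$th unit vector, and pay $1/2$ otherwise. Policies that are $0.05$-optimal for these $d$ rewards reveal $\omega$. Each episode yields one bit, so at least $d-1$ episodes are needed. ∎
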